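# Approximate Implication from Block-Recursive Antecedents

Claude

*Autonomous unpublished manuscript*

## Abstract

Kenig proved that a conditional independence (CI) implied by the recursive basis of a Bayesian network has error at most the total error of the basis, where errors are conditional mutual informations. We extend this theorem to *block-recursive* sets of antecedents. A node is now a block of variables, and it may carry arbitrary CIs about its own variables and their relation to any of its predecessors, given its parents. We prove that relaxation is local: the approximation factor of the whole set is at most that of its worst block, enlarged by two auxiliary variables. This holds both for polymatroids and for probability distributions. For polymatroids, bounded block size therefore gives a factor independent of the number of variables, and a complete polynomial-time inference procedure. For distributions, the optimal factor is 1 for blocks of size one, 2 for size two, and infinite from size three on. The factor is also 1 for two standard kinds of chain graphs, whatever their block sizes.

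## 1 Introduction

Independence statements estimated from data hold only approximately. Suppose that a set of CIs $\Sigma$ implies a CI $\tau$, and write $h(\sigma)$ for the conditional mutual information of $\sigma$. The *relaxation problem* of Kenig and Suciu [11] asks for a factor $\lambda$ with $h(\tau)\le\lambda\sum_{\sigma\in\Sigma}h(\sigma)$.

Kenig [9, 10] showed that $\lambda=1$ suffices for the recursive basis of a Bayesian network. This constant is tight, but the hypothesis is rigid. Every node is a single variable with exactly one antecedent, and that antecedent mentions all predecessors of the node. This excludes a variable tested against only some of its predecessors, and a group of jointly generated variables with its own independence structure. We ask whether errors are amplified along the network once such antecedents are allowed.

**Results.** We show that they are not. If the blocks have at most $w$ variables, the worst approximation factor over networks of all sizes is attained on $w+2$ variables. For $w=1$ it equals 1, which already contains Kenig's theorem and allows any number of partial antecedents per node. We determine the optimal factor over distributions for every $w$. We also give an inference procedure that takes the place of $d$-separation. Finally, we show that if a node may use two different parent sets, the factor can grow linearly in the number $n$ of variables.

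**Related Work.** Soundness and completeness of $d$-separation are due to Geiger, Verma and Pearl [7]. The closest result to ours is the factor 1 for recursive bases, which we use in its journal form [10, Theorem 4.3]. (The conference version [9] assumes implication only for polymatroids with nonnegative I-measure. The parity distribution on a collider shows that this is insufficient.)

The journal paper also gives the factor $n/2$ for marginal and for saturated antecedents. For general antecedents, Kenig and Suciu [11] prove the bound $(2^n)!$ over polymatroids. Building on Kaced and Romashchenko [8], they show that no finite factor exists over distributions. Li [12] proved that exact implication from two Bayesian networks is undecidable.

Our class of antecedents is modeled on the block-recursive Markov properties of chain graphs [1, 2, 4]. As in [9], the proof removes the last node and proceeds by induction. The new work is to show that this removal uses only *one* consequence of the earlier antecedents, with coefficient one.

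**Organization.** Sections 2 and 3 give the definitions, and Section 4 states the results. Section 5 proves three lemmas on exact implication. Section 6 proves the main theorem, and Section 7 determines the factors for small blocks. Section 8 concludes.

## 2 Preliminaries

We write $UV$ for $U\cup V$, and $[\,\cdot\,]$ for the indicator of a condition.

### 2.1 Conditional Independence

A CI on a finite set $\Omega$ is a *triple* $(A;B|C)$ of pairwise disjoint subsets. We call $A$ and $B$ its *sides* and allow them to be empty. We omit $C$ when it is empty.

### 2.2 Background on Information Theory

A *polymatroid* is a monotone submodular function $h:2^\Omega\to\mathbb R$ with $h(\emptyset)=0$. Equivalently, $h(\emptyset)=0$ and every increment $h(Sx)-h(S)$, $x\notin S$, is nonnegative and nonincreasing in $S$. The entropy function of a distribution on finite alphabets is a polymatroid. For arbitrary sets, put
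$$h(A|C)=h(AC)-h(C),\qquad I_h(A;B|C)=h(AC)+h(BC)-h(ABC)-h(C).$$
For a triple $\tau=(A;B|C)$ write $h(\tau)=I_h(A;B|C)$, and let $h(\Sigma)=\sum_{\sigma\in\Sigma}h(\sigma)$. Adding a modular function to $h$ changes the value of no triple. The chain rule gives the following inequality between triples [11, Lemma 4.6]:
$$I_h(A;B|C)\le I_h(X;Y|Z)\quad\text{if }A\subseteq X,\ B\subseteq Y,\ Z\subseteq C\subseteq XYZ.\tag{1}$$

### 2.3 Block-Recursive Sets

Fix an ordered partition of $\Omega$ into *blocks* $K_1,\dots,K_t$, and let $E_i=K_1\cdots K_{i-1}$. Each block has a parent set $P_i\subseteq E_i$. Each variable $v\in K_i$ has its own parent set $\mathrm{pa}(v)\subseteq P_i$. Put $\mathrm{pa}(X)=\bigcup_{v\in X}\mathrm{pa}(v)$.

**Definition 2.1.** A set $\Sigma=\bigcup_i(R_i\cup\Sigma_i)$ is *block-recursive* if the following hold for every $i$.

1. $\Sigma_i$ is an **arbitrary** set of triples $(X;Y|ZP_i)$ with $\emptyset\ne X\subseteq K_i$, $Z\subseteq K_i$ and $Y\subseteq K_iE_i$.
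2. $R_i$ consists of the *regression statements* $(X;P_i\setminus\mathrm{pa}(X)\,|\,\mathrm{pa}(X))$ for all nonempty $X\subseteq K_i$.

Its *width* is $\max_i|K_i|$.

The regression statements are void if $\mathrm{pa}(v)=P_i$ throughout the block. A recursive basis is the special case $K_i=\{v_i\}$, $\mathrm{pa}(v_i)=P_i$ and $\Sigma_i=\{(v_i;E_i\setminus P_i|P_i)\}$.

## 3 The Relaxation Problem

Throughout, $\mathcal K$ is either the class $\Gamma$ of polymatroids or the class $\Gamma^*$ of distributions on finite alphabets. We denote a distribution by its entropy function. Both classes are closed under sums (independent products), deleting variables, adding constant variables, and forming new variables as tuples of old ones.

A *model* of $\Sigma$ is an $h\in\mathcal K$ with $h(\Sigma)=0$. We write $\Sigma\Rightarrow\tau$ if $h(\tau)=0$ in every model.

**Definition 3.1.** The *relaxation factor* $\lambda(\Sigma)$ is the least $\lambda\ge0$ such that $h(\tau)\le\lambda h(\Sigma)$ for all $h\in\mathcal K$ and all $\tau$ with $\Sigma\Rightarrow\tau$. It is $\infty$ if there is no such $\lambda$.

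Both implication and $\lambda$ depend on $\mathcal K$. For $\mathcal K=\Gamma$ and $n$ variables, $\lambda(\Sigma)\le(2^n)!$ [11, Theorem 6.3]. An inequality proved for $\Gamma$ holds for all distributions.

## 4 Formal Statement of Results

### 4.1 Implication from Block-Recursive CIs

We isolate a block by replacing its past with two new variables $e_1,e_2$. Write $e=\{e_1,e_2\}$. For $D\subseteq E_i\setminus P_i$ and $\sigma=(X;Y|ZP_i)\in\Sigma_i$, define
$$\sigma^D=\begin{cases}(X;\,(Y\cap K_i)\,e\,|\,Z)&\text{if }D\subseteq Y,\\ (X;\,Y\cap K_i\,|\,Z)&\text{otherwise.}\end{cases}$$
Let $\Theta_i^D=\{\sigma^D:\sigma\in\Sigma_i\}$. The *local factor* of block $i$ is
$$\lambda_i=\max_D\ \lambda\big(\Theta_i^D\cup\{(e_2;e_1)\}\big).$$
It concerns only $|K_i|+2$ variables. Taking $e_1=e_2$ to be a fair bit and $K_i$ constant shows that $\lambda_i\ge1$.

**Theorem 4.1.** Let $\mathcal K\in\{\Gamma,\Gamma^*\}$, and let $\Sigma$ be block-recursive with finite local factors. Then $\Sigma\Rightarrow\tau$ if and only if
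$$h(\tau)\le\sum_{i=1}^t\big(h(R_i)+\lambda_i\,h(\Sigma_i)\big)\qquad\text{for all }h\in\mathcal K.$$
In particular, $\lambda(\Sigma)\le\max_i\lambda_i$.

The auxiliary variables disappear when each block is declared independent of its past given its parents.

**Theorem 4.2.** Let $\Theta_i$ be any set of triples on $K_i$, and let $\Sigma$ be block-recursive with
$$\Sigma_i=\{(K_i;E_i\setminus P_i|P_i)\}\cup\{(X;Y|ZP_i):(X;Y|Z)\in\Theta_i\}.$$
Then, for either choice of $\mathcal K$,
$$\max_i\lambda(\Theta_i)\le\lambda(\Sigma)\le\max\{1,\ \max_i\lambda(\Theta_i)\}.$$
If each $\Theta_i$ is the set of separation statements of an undirected or a bidirected graph, then $\lambda(\Sigma)\le1$.

The last case covers the ordered block-recursive Markov properties of Andersson–Madigan–Perlman chain graphs [1] and multivariate regression chain graphs [2, 4], with the separation and regression statements listed in full.

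### 4.2 Implication for Bounded Width

Let $L_{\mathcal K}(w)$ be the supremum of $\lambda(\Sigma)$ over block-recursive sets of width at most $w$, on any number of variables.

**Theorem 4.3.** The supremum $L_{\mathcal K}(w)$ is attained on at most $w+2$ variables. Its values are as follows.

| | $w=1$ | $w=2$ | $w\ge3$ |
|---|---|---|---|
| Polymatroids | $1$ | $2$ | at most $(2^{w+2})!$ |
| Distributions | $1$ | $2$ | $\infty$ |

**Theorem 4.4.** For every fixed $w$, implication over $\Gamma$ from block-recursive sets of width at most $w$, given with their blocks and parent sets, is decidable in polynomial time. For $w\le2$ it coincides with implication over distributions.

## 5 Properties of Exact Implication

### 5.1 Two constructions of models

An *observation* of $Q\subseteq\Omega$ is a new variable $z$, extending $h$ within $\mathcal K$, such that $h(z|S)=h(z|Q)$ whenever $Q\subseteq S\subseteq\Omega$. A constant and a copy of $Q$ are examples.

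The first lemma combines products of models [6] with principal extensions [13] and with weak transitivity for a binary variable [14].

**Lemma 5.1.** Let $\Sigma$ be any set of triples and $(A;B|C)$ a triple. Suppose that $I(A;B|Cz)=0$ for every model of $\Sigma$ and every observation $z$ of $Q$. Then $I(AQ;B|C)=0$ in all models, or $I(A;BQ|C)=0$ in all models.

*Proof.* Otherwise choose models $h_1,h_2$ with $I_{h_1}(AQ;B|C)>0$ and $I_{h_2}(A;BQ|C)>0$. Both quantities are positive in the model $h=h_1+h_2$.

*Polymatroids.* By symmetry assume $r:=h(Q|AC)\ge h(Q|BC)$. Define
$$h(Sz)=\min\{h(S)+r,\ h(SQ)\}.$$
The increment $h(z|S)=\min\{r,h(Q|S)\}$ is nonnegative and nonincreasing, and it vanishes for $S\supseteq Q$. The function $S\mapsto h(Sz)$ is monotone. It is submodular because both terms of the minimum are, and
$$h(S)+r+h(S'Q)\ge h(S\cap S')+r+h(SS'Q).$$
Thus $z$ is an observation. Since $h(z|C)=h(z|AC)=r$, we obtain the contradiction
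$$I(A;B|Cz)=I(A;B|C)+h(Q|BC)-h(Q|ABC)=I(A;BQ|C)>0.$$

*Distributions.* Taking $z$ constant, or equal to $Q$, gives $I(A;B|C)=I(A;B|CQ)=0$ in every model. Hence $I_{h_1}(Q;B|C)>0$ and $I_{h_2}(A;Q|C)>0$.

Use superscripts for the two factors of the product. There are a value $c^1$ and a $\{0,1\}$-valued function $\varphi_1$ of $Q^1$ such that $\varphi_1$ and $B^1$ are dependent given $C^1=c^1$. Choose $c^2$ and $\varphi_2(Q^2)$ in the same way for $A^2$. Let $z$ be a bit with $\Pr(z=1|\Omega)=(\varphi_1+\varphi_2)/2$. This is an observation.

Condition on $C=(c^1,c^2)$. The two factors remain independent, so $z$ is independent of neither $A$ nor $B$. Hence there are values $a,b$ such that $\Delta_a=\Pr(A=a|z=1)-\Pr(A=a|z=0)$ and the analogous $\Delta_b$ are nonzero. As $A$ and $B$ are independent given $z$, the covariance of $[A=a]$ and $[B=b]$ is $\mathrm{Var}(z)\Delta_a\Delta_b\ne0$. This contradicts $I(A;B|C)=0$. ∎

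The second lemma hides $e_1,e_2$ in mutually independent variables. It is additive secret sharing, and generalizes the parity construction of [5] used in [9]. Write $S_K=S\cap K$.

**Lemma 5.2.** Let $g\in\mathcal K$ be defined on $K\cup e$. Let $E$ be disjoint from $K$, and let $\emptyset\ne W_1\subseteq W_2\subseteq E$. For $S\subseteq KE$ put
$$e(S)=\{e_j:W_j\subseteq S\},\qquad G(S)=g(S_K\,|\,e(S)).$$
There is a sequence $h_M\in\mathcal K$ on $KE$ with the following properties.

- (a) $h_M(\rho)=0$ for every triple $\rho$ on $E$.
- (b) $h_M(\rho)\to G(\rho)$ for every triple $\rho$.
- (c) If $\rho=(X;Y|Z)$ has $X\subseteq K$ and $W_1\not\subseteq Z$, then $h_M(\rho)\le G(\rho)=I_g(X;Y_K\,e(YZ)\,|\,Z_K)$.

*Proof.* The equality in (c) follows from $e(XZ)=e(Z)=\emptyset$ and $e(XYZ)=e(YZ)$.

*Polymatroids.* Take $h_M(S)=G(S)+g(e)\,|S\cap E|$ for all $M$. The increment of $x\in K$ is $g(x|S_K\,e(S))$, which is nonnegative and nonincreasing. The same is true for $x\in E$, because
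$$G(S)=g(S_K)-[W_1\subseteq S]\,I_g(S_K;e_1)-[W_2\subseteq S]\,I_g(S_K;e_2|e_1),$$
and the two informations are nonnegative, nondecreasing in $S$, and have sum at most $g(e)$. Thus $h_M$ is a polymatroid, and (a)–(c) follow.

*Distributions.* We use a randomized quantile transform [15]. Partition $[0,1)$ into intervals whose lengths are the probabilities of the values of $e_1$, and draw $V_1$ uniformly from the interval of the realized value. Draw $V_2$ in the same way from the conditional law of $e_2$ given $e_1$. Then $V_1,V_2$ are independent and uniform, and so are $U_j=\lfloor MV_j\rfloor\in\mathbb Z_M$. Except with probability $O(1/M)$, $U_1$ determines $e_1$, and $(U_1,U_2)$ determines $e$.

Using fresh randomness, split $U_j$ into uniformly random summands indexed by $W_j$. Let each $x\in E$ be the tuple of summands indexed by $x$. The summands are mutually independent, which gives (a). Up to a modular function,
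$$h_M(S)=H\big(S_K\,\big|\,(U_j)_{j:\,W_j\subseteq S}\big).$$
This tends to $G(S)$, which gives (b). Finally, $U_1$ is a randomized function of $e_1$, and $(U_1,U_2)$ is a randomized function of $e$. So (c) follows by data processing. ∎

### 5.2 A normal form for consequents

Let $\Sigma$ be block-recursive. Write $K,E,P,R$ for $K_t,E_t,P_t,R_t$, and put $S_E=S\cap E$. A triple $(A;B|C)$ is *normal* if
$$\mathrm{pa}(A_K)\subseteq AC,\qquad\mathrm{pa}(B_K)\subseteq BC,\qquad\mathrm{pa}(C_K)\subseteq C.$$

**Lemma 5.3.** Suppose that $\Sigma\Rightarrow\tau=(A;B|C)$, and let $T=ABC$. Then $\Sigma$ implies a normal triple $\tau^+$ whose sides contain $A$ and $B$ respectively, whose variable set is $T\cup\mathrm{pa}(T_K)$, and whose conditioning set is $C\setminus\{v\in C_K:\mathrm{pa}(v)\not\subseteq C\}$. By (1), $h(\tau)\le h(\tau^+)$ for all $h$.

*Proof.* We use one property of the last block: every antecedent that mentions $v\in K$ conditions on $\mathrm{pa}(v)$. We process each $v\in T_K$ once, updating the implied triple as we go. Let $Q=\mathrm{pa}(v)$.

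*Absorbing the parents.* Take a model and an observation $z$ of $Q$, and replace $v$ by the pair $(v,z)$. Sets without $v$ keep their value. On supersets of $Q$, the change is the modular function $h(z|Q)[v\in S]$. So the result is again a model.

If $v\in A$, take $z=Q$ to get $I(AQ;B|C)=0$ in all models. The case $v\in B$ is symmetric. If $v\in C$, Lemma 5.1 gives one of these two conclusions, say the first. Independent fair bits form a model, so $Q\cap B=\emptyset$. We replace $A$ by $A\cup(Q\setminus C)$.

*Moving a conditioned variable.* Suppose that $v\in C$ and that there is $p\in Q\setminus C$. Now $p\in A$. Given a model $h$, define
$$h'(S)=\begin{cases}h(S)+m&\text{if }p\in S,\\ h(S\setminus v)+m&\text{if }p\notin S,\ v\in S,\\ h(S)&\text{otherwise.}\end{cases}$$
For distributions, identify the alphabet of $v$ with a cyclic group and draw a fresh uniform element $s$. Replacing $p$ by $(p,s)$ and $v$ by $v+s$ realizes $h'$ with $m=H(s)$.

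For polymatroids, take $m=h(v)$. All increments of $h'$ are nonnegative, and those of variables other than $p,v$ are nonincreasing. Adding $p$ lowers the increment of $v$ from $m$ to $h(v|Sp)$. Hence $h'$ is a polymatroid.

Every antecedent omits $v$ or conditions on $p$, so $h'$ is a model. Therefore
$$0=I_{h'}(A;B|C)=I_h(Av;B|C\setminus v),$$
and we may move $v$ from $C$ to $A$.

The sides only grow and $C_E$ never changes. So the condition achieved for each $v$ persists, and the final triple is normal. ∎

## 6 Approximate Implication for Block-Recursive CIs

We keep the notation of Section 5.2. Let $\Sigma'$ be the set of antecedents of the first $t-1$ blocks, and write $\Theta^D=\Theta_t^D$.

A *query* is an expression of one of two kinds:

- a triple on $K\cup e$ that treats $e$ as a single variable;
- a sum $I(U;V|Z)+I(UVZ;e)$, where $(U;V|Z)$ is a triple on $K$.

We write $\Theta^D\Rightarrow q$ if the query $q$ vanishes in all models of $\Theta^D$. For $h$ on $\Omega$, let $h^D$ be the function on $K\cup e$ obtained from $h(\,\cdot\,|P)$ by reading $e_1$ as $D$ and $e_2$ as a constant.

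**Lemma 6.1.** If $\lambda_t<\infty$ and $\Theta^D\Rightarrow q$, then $q(h^D)\le\lambda_t\,h(\Sigma_t)$ for all $h\in\mathcal K$.

*Proof.* Let $\Theta^+=\Theta^D\cup\{(e_2;e_1)\}$. Put $\rho=q$ for a query of the first kind, and $\rho=(Ue_1;Ve_2|Z)$ for one of the second kind. Then $\Theta^+\Rightarrow\rho$. Indeed, in the second case $UVZ$ is independent of $e$ in every model, so the value of $\rho$ is $I(U;V|Z)+I(e_1;e_2)=0$.

Take any $g\in\mathcal K$ on $K\cup e$. Apply Lemma 5.2 with $E=W_1=W_2$ a fresh copy of $\{e_1,e_2\}$. Substitution gives $G(\rho)=q(g)$ and $G(\Theta^+)=g(\Theta^D)$. Passing to the limit in $h_M(\rho)\le\lambda_th_M(\Theta^+)$ yields
$$q(g)\le\lambda_t\,g(\Theta^D).\tag{2}$$
This applies to $g=h^D$, which is a polymatroid when $\mathcal K=\Gamma$ and a convex combination of entropy functions when $\mathcal K=\Gamma^*$. Finally, $h^D(\sigma^D)\le h(\sigma)$ by (1). ∎

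**Lemma 6.2.** Suppose that $\Sigma\Rightarrow\tau=(A;B|C)$ and that $\tau$ is normal. Put $T=ABC$, $D=T_E\setminus P$ and $\tau_E=(A_E;B_E|C_E)$. Then $\Sigma'\Rightarrow\tau_E$, and there is a query $q$ with $\Theta^D\Rightarrow q$ such that
$$h(\tau)\le h(\tau_E)+h(R)+q(h^D)\qquad\text{for all }h\in\mathcal K.$$

*Proof.* Every model of $\Sigma'$ extends to a model of $\Sigma$ by making $K$ constant. Hence $\Sigma'\Rightarrow\tau_E$.

*Two inequalities.* These hold for every normal triple, implied or not. For $X\subseteq K$, let $\eta(X)=h(X|\mathrm{pa}(X))-h(X|P)$ be the error of the regression statement of $X$. We have
$$h(\tau)-h(\tau_E)=\big(h(A_KC_K|A_EC_E)-h(C_K|C_E)\big)+h(B_KC_K|B_EC_E)-h(T_K|T_E).$$
By normality, the term in parentheses is at most
$$h(A_K|C_KA_EC_E)\le h(A_K|C_K\,\mathrm{pa}(A_KC_K))\le h(A_K|C_KP)+\eta(A_KC_K),$$
and the $\eta$ term can be dropped if $A_K=\emptyset$. For the other two terms,
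$$h(B_KC_K|B_EC_E)\le h(B_KC_K|P)+\eta(B_KC_K),$$
$$h(T_K|T_E)\ge h(T_K|DP)=h(T_K|P)-I_h(T_K;D|P).$$
If $A_K\ne\emptyset$ then $A_KC_K\ne B_KC_K$, so no regression statement is used twice. Adding up gives
$$h(\tau)\le h(\tau_E)+h(R)+I_h(A_K;B_K|C_KP)+I_h(T_K;D|P).\tag{3}$$

If $B_E=\emptyset$, then $Q=\mathrm{pa}(BC_K)$ is contained in $C$. By (1) and the chain rule,
$$h(\tau)\le I_h\big(A_KD(P\setminus Q);B\,|\,C_KQ\big)\le\eta(BC_K)+I_h(A_KD;B|C_KP).\tag{4}$$

*A source of implied queries.* Let $g$ be a model of $\Theta^D$ with $D\ne\emptyset$. Choose $W_1\subseteq W_2\subseteq E$ with $W_1\setminus P=W_2\setminus P=D$. Each $h_M$ from Lemma 5.2 is then a model of $\Sigma$:

- It satisfies $\Sigma'$ by (a).
- It satisfies $R$ by (c), because $e(P)=\emptyset$.
- For $\sigma\in\Sigma_t$, part (c) gives $h_M(\sigma)\le g(\sigma^D)=0$.

By (b), it follows that
$$G(\tau)=0.\tag{5}$$

**Case 1: $D=\emptyset$.** Restrict a model of $\Theta^D$ to $K$ and make $E$ constant. This gives a model of $\Sigma$, so $q=(A_K;B_K|C_K)$ is implied. Apply (3).

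In the remaining cases $D\ne\emptyset$. In Cases 2–4 we use (5) with $W_1=W_2=T_E$.

**Case 2: $A_E$ and $B_E$ are both nonempty.** Of the sets $AC,BC,ABC,C$, only $ABC$ contains $T_E$. Hence
$$G(\tau)=I_g(A_K;B_K|C_K)+I_g(T_K;e).$$
This query is implied. Apply (3).

**Case 3: exactly one is nonempty, say $A_E$.** Only $AC$ and $ABC$ contain $T_E$, so $G(\tau)=I_g(A_Ke;B|C_K)$. This query is implied. Apply (4).

**Case 4: $A_E=B_E=\emptyset$ and $P\subseteq C$.** Now $G(\tau)=I_g(A;B|C_Ke)$. This query is implied, and its value at $h^D$ is exactly $h(\tau)$.

**Case 5: $A_E=B_E=\emptyset$ and there is $p\in P\setminus C$.** Let $g$ be a model of $\Theta^D$ and $z$ an observation of $e$. Replacing $e_1$ by $z$, and $e_2$ by the old pair $e$, gives another model of $\Theta^D$. Apply (5) to it with $W_1=D$ and $W_2=D\cup\{p\}$. Since $D\subseteq C$ and $p\notin T$, we get $I_g(A;B|C_Kz)=0$.

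By Lemma 5.1, $\Theta^D$ implies $(Ae;B|C_K)$ or $(A;Be|C_K)$. Apply (4) or its mirror image. ∎

**Proof of Theorem 4.1.** The inequality clearly gives the implication. For the converse, use induction on $t$, the case $t=0$ being trivial. By Lemma 5.3 we may assume that $\tau$ is normal. Lemmas 6.1 and 6.2 give
$$h(\tau)\le h(\tau_E)+h(R_t)+\lambda_th(\Sigma_t),$$
and the induction hypothesis applies to $\Sigma'\Rightarrow\tau_E$. ∎

**Proof of Theorem 4.2.** Let $\tau$ be normal and implied. A model of $\Theta_t$, extended by making $E$ constant, is a model of $\Sigma$. So $\Theta_t\Rightarrow(A_K;B_K|C_K)$. Applying the relaxation of $\Theta_t$ to $h(\,\cdot\,|P)$ bounds the third term of (3). The fourth term is at most $I_h(K;E\setminus P|P)$. Induction on $t$ gives the upper bound.

For the lower bound, $\Theta_i\Rightarrow(U;V|Z)$ gives $\Sigma\Rightarrow(U;V|ZP_i)$. Any $g$ on $K_i$, extended by constants, has total error $g(\Theta_i)$ on $\Sigma$. Thus $\lambda(\Sigma)\ge\lambda(\Theta_i)$.

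Finally, the separation statements of a graph are closed under implication, so their factor is at most 1. To see this, take a connecting path for a triple that is not separated. In an undirected graph, put the same fair bit on all vertices of the path. In a bidirected graph, where the interior of the path lies in the conditioning set, put uniform bits of even parity on it. Make all other variables constant. The result satisfies every separation statement and violates the triple. ∎

### Tightness of Bound

A bound in terms of the width needs the common conditioning set $P_i$. Order the variables as $x_1,\dots,x_k,u,v_1,\dots,v_k$, and let $Q_i=\{u\}\cup\{x_j:j\ne i\}$. Let $\Sigma$ make the following assertions:

- each $x_i$, and also $u$, is independent of its predecessors;
- each $v_i$ is independent of its other predecessors given $x_i$;
- each $v_i$ is independent of its other predecessors given $Q_i$.

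In every model, $I(v_i;Q_i)\le I(x_i;Q_i)+I(v_i;Q_i|x_i)=0$. By the third assertion, $v_i$ is then independent of all its predecessors. Hence $\Sigma\Rightarrow\tau=(v_1\cdots v_k;x_1\cdots x_k)$.

Now take independent fair bits $x_i$, let $u$ be their parity, and let $v_i=x_i$. Then $h(\Sigma)=1$, whereas $h(\tau)=k=(n-1)/2$.

Nor can $R_i$ be replaced by an arbitrary subset of itself. Enlarge the block of $v_i$ to $\{v_i,a_i,b_i\}$, with all earlier variables as block parents. Set $\mathrm{pa}(v_i)=\emptyset$, $\mathrm{pa}(a_i)=\{x_i\}$ and $\mathrm{pa}(b_i)=Q_i$, and keep only the regression statements of $\{v_i,a_i\}$ and $\{v_i,b_i\}$. The same argument, with $a_i,b_i$ constant in the example, gives a factor of at least $k$ at width 3.

## 7 Approximate Implication for Bounded Width

**Proof of Theorem 4.3.** Each set $\Theta_i^D\cup\{(e_2;e_1)\}$ is itself block-recursive, with blocks $\{e_1\},\{e_2\},K_i$ and no parents. Up to renaming, there are finitely many such sets of width at most $w$. By Theorem 4.1, the supremum is attained on one of them. The bound of [11] on $w+2$ variables then gives $L_\Gamma(w)\le(2^{w+2})!$.

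The proof of Theorem 4.1 uses the local factors only through (2). For the other upper bounds it therefore suffices to prove (2) with the stated constant, treating $e$ as one variable.

*Width 1.* For $K=\{v\}$, the only nonzero query is $I(v;e)$. It is implied only if $(v;e)\in\Theta^D$, so (2) holds with constant 1. The implication $(v;u)\Rightarrow(v;u)$ shows that 1 is necessary.

*Width 2.* We use the standard decomposition on three variables (cf. [16]). Let $g$ be a polymatroid on $\{u,v,e\}$. The number $s=I_g(x;y)-I_g(x;y|z)$ is the same for every ordering $x,y,z$ of these variables. Consider five distributions:

- three distributions $f_{xy}$, in which $x=y$ is a fair bit and the third variable is constant;
- $f_=$, in which all three variables equal one fair bit;
- $f_\oplus$, consisting of uniform bits of even parity.

On all triples, $g$ agrees with
$$\sum_{\{x,y\}}I_g(x;y|z)f_{xy}+sf_=\quad\text{if }s\ge0,\qquad \sum_{\{x,y\}}I_g(x;y)f_{xy}-sf_\oplus\quad\text{if }s<0.$$
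On each of the five distributions $f$, every triple has value 0 or 1, so $q(f)\le2$. If $q$ is implied and $q(f)>0$, then $f(\Theta^D)\ge1$. Hence $q(f)\le2f(\Theta^D)$ for all five, and (2) holds with constant 2.

For the lower bound, take the blocks $\{e_1\},\{e_2\},\{u,v\}$ and
$$\Sigma=\{(e_2;e_1),\ (u;v),\ (u;e|v),\ (v;e|u)\}.$$
The middle two statements give $I(u;ve)=0$, and the last then gives $I(uv;e)=0$. All four variables are thus independent, so $\Sigma\Rightarrow\tau=(ue_1;ve_2)$. For independent fair bits $e_1,e_2$ and $u=v=e_1\oplus e_2$, we have $h(\Sigma)=1$ and $h(\tau)=2$.

*Width 3 over distributions.* The known example of [8, 11] is block-recursive with blocks $\{y\}$ and $\{a,b,d\}$:
$$\Sigma=\{(d;y|a),\ (d;y|b),\ (a;b),\ (b;y|d)\},\qquad\tau=(d;y).$$
We verify it using double Markovity [3]. In a model, the conditional law $F$ of $y$ given $(b,d)$ is a function of $b$ and also a function of $d$. Therefore
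$$I(d;y)=I(F;y)\le I(F;a)+I(F;y|a)\le I(b;a)+I(d;y|a)=0.$$
Now let $(a,b,y,d)$ take each of the values $0000,0101$ with probability $\frac12-\varepsilon$, and each of $1010,1100$ with probability $\varepsilon$. The first three antecedents hold exactly. Given $d=0$, the events $b=1$ and $y=1$ are disjoint and have probability $O(\varepsilon)$, so $I(b;y|d)=O(\varepsilon^2)$. However, $I(d;y)\ge\varepsilon\log\frac1{1/2+\varepsilon}$. Hence no finite factor exists. ∎

**Proof of Theorem 4.4.** Let $\tau=(A;B|C)$ have nonempty sides. Put $S_t=ABC$, and for $i=t,\dots,1$ define
$$N_i=S_i\cap K_i,\qquad S_{i-1}=(S_i\setminus K_i)\cup\mathrm{pa}(N_i),$$
$$Z_i=\{v\in N_i\cap C:\mathrm{pa}(v)\subseteq C\},\qquad D_i=S_{i-1}\setminus P_i.$$

Suppose that $\Sigma\Rightarrow\tau$. Apply Lemmas 5.3 and 6.2 repeatedly, stopping at the first block $j$ whose removal leaves a triple with an empty side. At block $i$, the normal triple has variable set $N_iS_{i-1}$ and conditioning set $Z_i\cup(C\cap E_i)$. The process thus assigns a side to each variable of $(S_{j-1}\setminus C)\cup\bigcup_{i\ge j}(N_i\setminus Z_i)$. Write $A_i,B_i$ for the two sides within $N_i\setminus Z_i$. The assignment satisfies the following conditions.

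1. $A$ lies on the first side and $B$ on the second. For $i\ge j$, each $v\in N_i\setminus Z_i$ lies on the same side as all of $\mathrm{pa}(v)\setminus C$. The set $S_{j-1}\setminus C$ lies on one side.
2. For $i>j$, the set $\Theta_i^{D_i}$ implies $(A_i;B_i|Z_i)$, and also $(N_i;e)$ if $D_i\ne\emptyset$.
3. At block $j$, one of the following holds:
   - $D_j=\emptyset$ and $\Theta_j^{D_j}\Rightarrow(A_j;B_j|Z_j)$;
   - $\Theta_j^{D_j}$ implies that triple with $e$ added to a side containing $S_{j-1}\setminus C$;
   - $S_{j-1}P_j\subseteq C$ and $\Theta_j^{D_j}\Rightarrow(A_j;B_j|Z_je)$.

Conversely, any such assignment defines a normal triple at each block $i\ge j$. In a model of $\Sigma$, the triple at block $j$ vanishes by (3), (4) or the identity in Case 4. Then (1) and (3) show that the triples at blocks $j+1,\dots,t$ vanish, and hence so does $\tau$. So conditions 1–3 characterize implication, for either $\mathcal K$.

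Fix $j$ and one alternative of condition 3. For disjoint sets $F,Z$, the function $U\mapsto I(U;F\setminus U|Z)$ is nonnegative, symmetric and submodular. The sets $U\subseteq F$ for which this triple is implied are therefore closed under complement and intersection. They are thus the unions of classes of a partition of $F$.

It follows that every constraint on the assignment either fixes the side of a variable or requires two variables to share a side, counting $e$ at block $j$ as a variable. Such constraints are solved by computing connected components. Over $\Gamma$ and for fixed $w$, each local implication is a linear program of constant size. Trying the $3t$ choices takes polynomial time.

For $w\le2$, a query is implied exactly when it vanishes on those of the five distributions above that satisfy $\Theta_i^{D_i}$. This is true over both $\Gamma$ and $\Gamma^*$, so the two notions of implication agree. ∎

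## 8 Conclusion and Discussion

The factor 1 for $d$-separation is an instance of a more general fact: connecting blocks along an acyclic order does not amplify the errors of their independence statements. Any loss arises within a single block and can be seen after adding two variables to it.

We have not determined $L_\Gamma(w)$ for $w\ge3$, although Theorem 4.3 reduces each value to finitely many linear programs. Our triples have disjoint sides, so functional dependencies are not covered. Neither are Lauritzen–Wermuth–Frydenberg chain graphs whose variables have different parents within a block. The examples at the end of Section 6 show that any such extension must restrict how different parent sets interact.
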